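# The Lifting-Penalty Method Has Worst-Case Order $2^{\Theta(m^2)}$ Even with a Single Quadratic Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** The lifting-penalty method of Liu, Yang and Yu treats a quadratic matrix inequality by lifting the $d$ variables that occur in products and penalizing a trace residual with weight $\mu$. We ask whether a small $d$ guarantees a reasonable rate of convergence, and show that it does not. Consider strictly feasible problems with a bounded feasible set, total matrix size $m$ and $1\le d\le m^2$. The error in the optimal value is $O(\mu^{-1/\theta})$, and the worst-case order $\theta$ is $2^{\Theta(m^2)}$. The lower bound comes from an explicit problem with integer data whose only nonlinear term is one square in one diagonal entry. The worst-case order of the Hölder error bound for this class is also $2^{\Theta(m^2)}$, compared with Sturm's $2^{m-1}$ for linear matrix inequalities. For $d=1$ and a scalar lifted variable, the same worst-case order holds for the inner majorization–minimization iteration.

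**Keywords:** penalty method; quadratic matrix inequality; error bound; majorization–minimization method

## 1. Introduction

We study the problem

$$
\begin{aligned}
v^*=\min_x\quad & f(x)=\bar x^TQ\bar x+q^Tx\\
\text{s.t.}\quad & G(x)=\sum_{i,j=1}^d x_ix_jA_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq0,
\end{aligned}\tag{1}
$$

where $x,q\in\mathbb R^n$, $\bar x=(x_1,\dots,x_d)^T$, $Q\in\mathbb S^d$ and $A_{ij}\in\mathbb S^m$. Conic side constraints are written as diagonal blocks of $G$, so $m$ is the total size of the constraints. Throughout, the feasible set $\mathcal F$ is assumed to be bounded and to contain a point with $G(x)\succ0$.

Liu, Yang and Yu [1] replace the products $x_ix_j$ by the entries of a matrix $Y\succeq\bar x\bar x^T$ and penalize $\operatorname{tr}(Y)-\bar x^T\bar x$. They prove that this residual is $O(1/\mu)$ at a solution of the penalized problem. They also prove that the cluster points of a majorization–minimization (MM) iteration for that problem are Karush–Kuhn–Tucker (KKT) points. These results give no rate for the error in the optimal value or for the distance to $\mathcal F$. Related penalized relaxations are known to recover feasible points under constraint qualifications [2,3], which strict feasibility does not imply.

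The experiments in [1] suggest that the cost of the method depends more on $d$ than on $n$ or $m$. A small number of nonconvex variables is also exploited by global methods [4], although one concave square already makes quadratic programming NP-hard [5]. It is therefore natural to ask how the rate of convergence depends on $d$.

This question is tied to error bounds. For $d=0$, Sturm [6] showed that a constraint violation $\delta$ implies a distance $O(\delta^{1/\beta})$ with $\beta\le2^{m-1}$, even without strict feasibility; see also [7,8]. Upper bounds for polynomial systems and polynomial matrix inequalities are given in [9–12]. The examples of large order known to us, such as those in [6,11,13], take repeated powers and spend a nonlinear variable or a matrix row on each step. For bounded $d$, this gives only $2^{O(m)}$. Algebraic degrees in semidefinite programming can reach $2^{\Theta(m^2)}$ [14]. Degree bounds limit how slow convergence can be, as in [15], but a large degree does not force slow convergence.

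We show that one square is enough to reach the order $2^{\Theta(m^2)}$. If $\theta(m,d)$ denotes the worst-case order of the penalty, defined in Section 2, then

$$
2^{(m-2)(m-8)/72}\ \le\ \theta(m,d)+1\ \le\ 2^{m(m+1)+d}\qquad(m\ge15,\ d\ge1).\tag{2}
$$

The main contribution is the lower bound; our upper bounds use standard tools. The construction performs $r(r+1)/2$ successive approximate squarings inside one $r\times r$ Gram matrix, and enforces all of them with one product of two scalars. Placing quadratically many nearly independent products in one matrix product is an idea of Strassen [16]. Here the unwanted terms are made negligible by the order in which the squarings occur. Primal and dual semidefinite programs were used to evaluate arithmetic circuits by Tarasov and Vyalyi [17], with one block for each operation.

Section 2 proves (2) and the corresponding results for error bounds and the MM iteration. Section 3 gives small explicit instances. Table 1 lists our notation. Implied constants may depend on the problem instance, except in expressions such as $2^{O(m^2)}$, where they are absolute.

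**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb S^m$ | Real symmetric $m\times m$ matrices |
| $A\bullet B$, $\lVert A\rVert$ | $\operatorname{tr}(A^TB)$ and the Frobenius norm |
| $\operatorname{viol}(x)$ | $\max\{0,-\lambda_{\min}(G(x))\}$ |
| $a\asymp b$ | $a=O(b)$ and $b=O(a)$ |
| $a\sim b$ | $a/b\to1$ |

## 2. The Order of the Lifting-Penalty Method

We first bound the order from above by counting critical values. We then construct the slow problem and deduce the lower bounds from it.

Fix $\kappa$ with $x^Tx\le\kappa/2$ on $\mathcal F$. For $\mu>0$, the penalized problem is

$$
\begin{aligned}
v(\mu)=\min_{x,\;Y\in\mathbb S^d}\quad & Q\bullet Y+q^Tx+\mu\,(\operatorname{tr}Y-\bar x^T\bar x)\\
\text{s.t.}\quad & \sum_{i,j=1}^d y_{ij}A_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq0,\\
& Y\succeq\bar x\bar x^T,\qquad \operatorname{tr}Y+\sum_{i>d}x_i^2\le\kappa .
\end{aligned}\tag{3}
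$$

Its feasible set $\Omega_c$ is convex and compact. The experiments in [1] use a $d\times d$ matrix $Y$, while the analysis there uses an $n\times n$ matrix of trace at most $\kappa$. The latter version has the same optimal value as (3). Indeed, passing to the leading $d\times d$ block does not increase the objective, and $Y$ extends to $xx^T+\operatorname{diag}(Y-\bar x\bar x^T,0)$ at no cost.

We use two measures of convergence.

- The *penalty order* is the infimum of all $\theta>0$ such that $v^*-v(\mu)=O(\mu^{-1/\theta})$ as $\mu\to\infty$.
- The *error bound order* is the infimum of all $\beta>0$ such that $\operatorname{dist}(x,\mathcal F)^\beta=O(\operatorname{viol}(x))$ on the ball $x^Tx\le\kappa$.

Let $\theta(m,d)$ and $\beta(m,d)$ be their suprema over all problems (1) of size $m$ with at most $d$ quadratic variables. The dimension $n$ and the admissible $\kappa$ are arbitrary.

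A semialgebraic function $e(\delta)$ is analytic for small $\delta>0$. It either vanishes there or satisfies $e(\delta)\sim c\delta^\alpha$ with $c\ne0$, and its Puiseux expansion can be differentiated termwise [18]. If $\alpha>0$ and $p(\delta,e(\delta))=0$ for a nonzero polynomial $p$, then

$$
1/\deg_e p\ \le\ \alpha\ \le\ \deg_\delta p.\tag{4}
$$

This holds because two distinct monomials $\delta^ie^j$ of $p$ must share the least value of $i+\alpha j$.

**Theorem 1.** *Let $D=2^{m(m+1)+d}$. Then $0\le v^*-v(\mu)=O(\mu^{-1/(D-1)})$.*

**Proof.** Taking $Y=\bar x\bar x^T$ shows that $v(\mu)\le v^*$. For $\delta\ge0$, put

$$
w(\delta)=\min\{f(x):G(x)+\delta I\succeq0,\ x^Tx\le\kappa\}.
$$

This function is bounded and semialgebraic. By compactness, $w(\delta)\to v^*$ as $\delta\to0$, and the ball constraint is inactive for small $\delta$.

Fix a small $\delta>0$ and a minimizer $x_\delta$. Let $L>0$ be a Lipschitz constant of $w$ near $\delta$. Consider the convex function

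$$
h(M)=\max\{0,-\lambda_{\min}(M)\}=\max\{-\Lambda\bullet M:\Lambda\succeq0,\ \operatorname{tr}\Lambda\le1\}.
$$

For $x$ near $x_\delta$,

$$
f(x)\ge w\big(\delta+h(G(x)+\delta I)\big)\ge w(\delta)-L\,h(G(x)+\delta I).
$$

Thus $x_\delta$ locally minimizes $f(x)+L\,h(G(x)+\delta I)$. The subdifferential chain rule gives $\Lambda\succeq0$ with

$$
\nabla f(x_\delta)=G'(x_\delta)^*\Lambda,\qquad \Lambda\bullet(G(x_\delta)+\delta I)=0.
$$

For $P=(G(x_\delta)+\delta I)^{1/2}$ we have $\Lambda P=0$. Hence $w(\delta)$ is a critical value of the polynomial

$$
\mathcal L_\delta(x,P,\Lambda)=f(x)-\Lambda\bullet(G(x)+\delta I-P^2),\qquad P,\Lambda\in\mathbb S^m.
$$

The partial derivatives of $\mathcal L_\delta$ with respect to $x_{d+1},\dots,x_n$ have degree at most one. The other $d+m(m+1)$ have degree at most two. By Bézout's inequality [19], for every $\delta\in\mathbb C$ the complex critical set has at most $D$ irreducible components, and $\mathcal L_\delta$ is constant on each.

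The pairs consisting of $\delta$ and a critical value therefore form a constructible subset of $\mathbb C^2$ with at most $D$ points on each vertical line. Up to finitely many points, it is a plane curve of degree at most $D$ in the second variable. Applying (4) to $e=v^*-w$, and using the boundedness of $w$, we obtain

$$
v^*-w(\delta)\le C\delta^{1/D}\qquad(\delta\ge0).
$$

Now let $(x,Y)\in\Omega_c$ and $\delta=\operatorname{tr}Y-\bar x^T\bar x$. All entries of $Y-\bar x\bar x^T$ have modulus at most $\delta$. With $a=\sum_{i,j=1}^d(\|A_{ij}\|+|Q_{ij}|)$, it follows that $G(x)+a\delta I\succeq0$ and that the objective of (3) is at least

$$
v^*-C(a\delta)^{1/D}+(\mu-a)\delta .
$$

Minimizing over $\delta\ge0$ proves the theorem. $\square$

If $G$ has diagonal blocks of sizes $m_i$, then $P$ and $\Lambda$ can be taken block diagonal, and $D$ improves to $2^{d+\sum m_i(m_i+1)}$. Blocks of bounded size thus give only $2^{O(m+d)}$, so our construction must use large blocks.

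Fix an integer $r\ge2$ and put

$$
k=r(r+1)/2,\qquad N=2^k,\qquad \rho=1/(12r).
$$

List the pairs $(i,j)$ with $1\le i\le j\le r$ as $\pi_1,\dots,\pi_k$, by increasing $j-i$ and then by increasing $i$. Let $E_s\in\mathbb S^r$ have ones in position $\pi_s$ and its transpose, and zeros elsewhere.

For $U\in\mathbb S^r$, let $\mathcal T(U)$ be the $(2r-1)\times r$ matrix obtained by moving column $i$ of $U$ down by $i-1$ rows and filling with zeros. Then

$$
\big(\mathcal T(U)^T\mathcal T(U)\big)_{ij}=U_{ij}^2+\sum_{h\ne0}U_{i,j+h}\,U_{i+h,j},\tag{5}
$$

where entries outside $U$ are zero. For $i\le j$, *every term of the sum has a factor whose position comes later than $(i,j)$ in the list.* This position is $(i,j+h)$ if $h>0$, and $(i+h,j)$ if $h<0$.

For scalars $z_0,\dots,z_k$, define

$$
Z=\sum_{s=1}^kz_sE_s,\qquad X=\mathcal T\Big(\sum_{s=1}^kz_{s-1}E_s\Big),\qquad R=Z-X^TX.
$$

The first lemma shows that the equation $R=0$ acts like $k$ successive squarings.

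**Lemma 1.** *If $R\succeq0$ and $\operatorname{tr}Z\le\rho^2$, then*

$$
|z_s-z_{s-1}^2|\le\tfrac1{10}z_{s-1}^2+\tfrac{11}{10}\operatorname{tr}R\qquad(1\le s\le k).
$$

**Proof.** Since $\|X\|^2\le\operatorname{tr}Z$, we have $|z_l|\le\rho$ for $l<k$. Put $\tau=\operatorname{tr}R$ and $b_s=\max_{l\ge s}|z_l|$. Every entry of $R$ has modulus at most $\tau$.

In position $\pi_l$, the sum in (5) has at most $r$ terms. Each has one factor among $z_l,\dots,z_{k-1}$, and its other factor has modulus at most $\rho$. Therefore

$$
|z_l-z_{l-1}^2|\le\tau+b_l/12.\tag{6}
$$

For $l>s$ we have $z_{l-1}^2\le\rho b_s\le b_s/12$. Applying (6) to all $l\ge s$ gives $b_s\le z_{s-1}^2+\tau+b_s/6$, that is, $b_s\le\frac65(z_{s-1}^2+\tau)$. Substituting this into (6) with $l=s$ proves the claim. $\square$

The condition $R\succeq0$ is a linear matrix inequality. To force equality, we pair it with a dual inequality. Introduce $W\in\mathbb R^{(2r-1)\times r}$ and $S\in\mathbb S^{2r-1}$, and set

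$$
H=I+\sum_{s=1}^{k-1}\frac{2\,W\bullet\mathcal T(E_{s+1})}{E_s\bullet E_s}\,E_s,\qquad
M_1=\begin{pmatrix}I&X\\X^T&Z\end{pmatrix},\qquad
M_2=\begin{pmatrix}S&-W\\-W^T&H\end{pmatrix}.
$$

The definition of $H$ gives $H\bullet Z=\operatorname{tr}Z+2W\bullet X-2z_0W_{11}$. Hence all products but one cancel in

$$
\sigma:=M_1\bullet M_2=\operatorname{tr}S+\operatorname{tr}Z-2z_0W_{11}.\tag{7}
$$

The matrices $\mathcal T(E_s)$ have disjoint supports of size at most two, so

$$
\|H-I\|\le\sqrt8\,\|W\|\le3\|W\|.\tag{8}
$$

**Lemma 2.** *If $M_1,M_2\succeq0$ and $\operatorname{tr}S+\operatorname{tr}Z\le\rho^2$, then $\|W\|\le2\rho$, $\frac12I\preceq H\preceq2I$, and*

$$
\operatorname{tr}R+\|W-XH\|^2\le2\sigma .
$$

**Proof.** By (8), $H\preceq(1+3\|W\|)I$. Thus $M_2\succeq0$ implies $WW^T\preceq(1+3\|W\|)S$. Taking traces gives $\|W\|^2\le(1+3\|W\|)\rho^2$, and so $\|W\|\le2\rho$. The bounds on $H$ follow from (8). Finally, $S\succeq WH^{-1}W^T$ and $R\succeq0$ give

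$$
\begin{aligned}
\sigma&=\operatorname{tr}S-2W\bullet X+H\bullet X^TX+H\bullet R\\
&\ge\operatorname{tr}\big((W-XH)H^{-1}(W-XH)^T\big)+H\bullet R\\
&\ge\tfrac12\|W-XH\|^2+\tfrac12\operatorname{tr}R.\qquad\square
\end{aligned}
$$

The product in (7) is a difference of two squares, one of which can be absorbed by a Schur complement. Let $x$ consist of $x_1,\eta,z_1,\dots,z_k$ and the independent entries of $W$ and $S$. Define the linear forms $z_0=x_1-W_{11}$ and $\xi=z_0-W_{11}$, so that $4z_0W_{11}=x_1^2-\xi^2$. Put

$$
M_3=\begin{pmatrix}3x_1^2-4\operatorname{tr}S-4\operatorname{tr}Z-z_k&2\xi&\eta\\2\xi&2&0\\\eta&0&1\end{pmatrix}.
$$

Our constraint is

$$
G_r(x)=\operatorname{diag}\big(M_1,\ M_2,\ M_3,\ \eta-x_1,\ 1-\rho^{-2}(\operatorname{tr}S+\operatorname{tr}Z)\big)\succeq0.\tag{9}
$$

It has size $m=6r+3$ and integer coefficients, and its only nonlinear term is $3x_1^2$.

In (3), the square $x_1^2$ is replaced by a scalar $y=x_1^2+\delta$ with $\delta\ge0$. By (7) and a Schur complement, the lifted block $M_3$ is positive semidefinite exactly when

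$$
4\sigma+z_k+\eta^2-x_1^2\le3\delta.\tag{10}
$$

It is positive definite when (10) is strict. Denote the least residual at a given first coordinate by

$$
\varphi(u)=\min\{y-u^2:(x,y)\in\Omega_c,\ x_1=u\},
$$

with $\varphi(u)=+\infty$ if there is no such point.

**Lemma 3.** *The constraint (9) is strictly feasible, and its feasible set is bounded and contains the origin. There is $c>0$ such that $\varphi(u)\ge cu^N$ for all $u\ge0$. Moreover, $\varphi(u)\asymp u^N$ as $u\downarrow0$. In particular, $x_1\le0$ on $\mathcal F$.*

**Proof.** The last block of (9) bounds $S$ and $Z$, and hence $X$. Lemma 2 bounds $W$, and hence $x_1$. The block $M_3$ then bounds $\eta$. Direct substitution gives $G_r(0)\succeq0$.

Let $(x,y)\in\Omega_c$ with $x_1\ge0$. Since $\eta\ge x_1$, inequality (10) gives $4\sigma+z_k\le3\delta$. Lemmas 1 and 2 give $\sigma\ge0$ and $z_k\ge-\frac{11}{10}\operatorname{tr}R\ge-3\sigma$. Therefore

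$$
\sigma\le3\delta,\qquad z_k\le3\delta,\qquad \operatorname{tr}R\le6\delta.
$$

Lemma 1 also gives $\frac9{10}z_{s-1}^2\le z_s+\frac{11}{10}\operatorname{tr}R$. As $\delta\le\kappa$, downward induction yields $|z_s|=O(\delta^{2^{s-k}})$ for $0\le s<k$. Thus $\|X\|=O(\delta^{1/N})$, and by Lemma 2,

$$
\|W\|\le2\|X\|+\sqrt{2\sigma}=O(\delta^{1/N}).
$$

Hence $x_1=z_0+W_{11}=O(\delta^{1/N})$, which is the lower bound on $\varphi$.

For the remaining claims, consider the equations

$$
z_0=t,\qquad Z-X^TX=\varepsilon I,\qquad W=XH,\qquad S=XHX^T+\varepsilon I.\tag{11}
$$

Their Jacobian with respect to $(z,W,S)$ at the origin is block triangular and invertible. They therefore have a small analytic solution for $(t,\varepsilon)$ near $(0,0)$. Along it, the last block of (9) is positive. Both $M_1$ and $M_2$ have Schur complement $\varepsilon I$, so they are positive semidefinite for $\varepsilon=0$ and positive definite for $\varepsilon>0$.

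For $\varepsilon=0$ we have $\sigma=0$, and Lemma 1 gives $0\le z_k=O(t^N)$. The first row of $X$ is $(t,0,\dots,0)$, so

$$
x_1=t(1+H_{11})=2t+O(t^2).
$$

For small $t>0$, take $\varepsilon=0$, $\eta=x_1$ and $\delta=z_k/3$. Then (10) holds. The point tends to the origin as $t\to0$, so it lies in $\Omega_c$. This proves $\varphi(u)=O(u^N)$.

For small $t<0$, take $\varepsilon=\eta=\delta=0$. Then $\eta>x_1$, and (10) is strict because $N>2$. Both strict inequalities persist for small $\varepsilon>0$, which gives a point with $G_r(x)\succ0$. $\square$

**Theorem 2.** *For the problem of minimizing $-x_1$ subject to (9),*

$$
v^*-v(\mu)\asymp\mu^{-1/(N-1)},\qquad N=2^{r(r+1)/2}.
$$

*Consequently, (2) holds, and $\theta(m,d)=2^{\Theta(m^2)}$ as $m\to\infty$, uniformly for $1\le d\le m^2$.*

**Proof.** By Lemma 3, $v^*=0$. Also,

$$
v(\mu)=\min_u\{-u+\mu\varphi(u)\}.
$$

The expression in braces is nonnegative for $u\le0$. For $u>0$ it is at least $-u+c\mu u^N\ge-C\mu^{-1/(N-1)}$. Conversely, take $u=c'\mu^{-1/(N-1)}$ with $c'>0$ small. For large $\mu$ we then have $\mu\varphi(u)\le u/2$, so $v(\mu)\le-u/2$.

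For any $m\ge15$, choose $r=\lfloor(m-3)/6\rfloor$ and pad $G_r$ with an identity block. Since $r\ge(m-8)/6$, we have $k\ge(m-2)(m-8)/72$. This proves the lower bound in (2), and Theorem 1 gives the upper bound. $\square$

We turn to error bounds. Since $\mathcal F$ is nonempty and bounded, the matrices $A_{i0}$ with $i>d$ are linearly independent. Thus

$$
n\le d+m(m+1)/2.\tag{12}
$$

**Theorem 3.** *For $m\ge15$ and $d\ge1$,*

$$
2^{(m-2)(m-8)/72}\le\beta(m,d)\le9^{m(m+1)+d}.
$$

**Proof.** For (9), Lemma 3 provides points with $x_1=u\downarrow0$ and $\operatorname{viol}(x)\le3\varphi(u)=O(u^N)$. Their distance from $\mathcal F$ is at least $u$. The error bound order is therefore at least $N$, and padding gives the lower bound.

For the upper bound, we use the following case of a result of Kurdyka and Spodzieja [9]. If $\Phi$ is a polynomial map of degree at most two on $\mathbb R^\nu$ with a real zero, then on every compact set

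$$
\operatorname{dist}\big(\cdot\,,\Phi^{-1}(0)\big)^{2\cdot9^{\nu-1}}=O(\|\Phi\|).
$$

Take $\Phi(x,P)=G(x)-P^2$ with $P\in\mathbb S^m$. Its zero set projects onto $\mathcal F$, and $\nu\le d+m(m+1)$ by (12). At $P=(G(x)+\operatorname{viol}(x)I)^{1/2}$ we have $\|\Phi\|=\sqrt m\operatorname{viol}(x)$, which proves the bound. $\square$

Finally, let $d=1$ and fix $\mu>0$. The MM method of [1], applied to (3), takes the following form.

> **Algorithm 1:** The MM method with a scalar lifted variable
>
> **Step 1.** Choose a point of $\Omega_c$, let $u_0$ be its first coordinate, and set $j=0$.
>
> **Step 2.** Minimize $Qy+q^Tx+\mu(y-2u_jx_1)$ over $\Omega_c$. Let $u_{j+1}$ be the first coordinate of a minimizer.
>
> **Step 3.** If $u_{j+1}=u_j$, stop at a stationary point of (3). Otherwise increase $j$ by one and return to Step 2.

**Theorem 4.** *There is $D'=2^{O(m^2)}$, depending only on $m$, such that for every problem (1) with $d=1$, Algorithm 1 either stops or satisfies $|u_j-u^*|=O(j^{-1/D'})$ for some $u^*$. For the constraint (9) with zero objective and any sufficiently small $u_0>0$, it never stops, and*

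$$
u_j\asymp j^{-1/(N-2)}.
$$

**Proof.** Define the convex semialgebraic function

$$
\psi(u)=\min\{Qy+q^Tx+\mu y:(x,y)\in\Omega_c,\ x_1=u\}.
$$

It is continuous on its domain, which is a compact interval. Step 2 gives $2\mu u_j\in\partial\psi(u_{j+1})$. Monotonicity of $\partial\psi$ implies $(u_{j+1}-u_j)(u_j-u_{j-1})\ge0$. If the algorithm does not stop, the sequence is therefore strictly monotone. After a reflection, assume that it decreases to $u^*$.

Put $e_j=u_j-u^*$ and $\chi(e)=\psi(u^*+e)-\mu(u^*+e)^2$. For large $j$,

$$
2\mu(e_j-e_{j+1})=\chi'(e_{j+1})>0.\tag{13}
$$

Hence $\chi(e)-\chi(0)\sim ce^\alpha$ with $c,\alpha>0$.

The graph of $\psi(u)-\mu u^2$ is the lower boundary of the image of $\Omega_c$ under the map given by $x_1$ and the objective of (3). Write the lifted constraint matrix as $P^2$. By (12), this planar image is described by polynomials of degree at most two with $\nu=O(m^2)$ existentially quantified variables. Eliminating one block of $\nu$ such variables gives a description by polynomials of degree $2^{O(\nu)}$ ([18], Chapter 14).

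For small $e>0$, the graph of $\chi$ thus lies on a curve of degree at most $D'=2^{O(m^2)}$, and (4) gives $\alpha\le D'$. By (13), there is $c_1>0$ with $e_j\ge e_{j+1}(1+c_1e_{j+1}^{D'})$ for large $j$. Therefore

$$
\liminf_{j\to\infty}\big(e_{j+1}^{-D'}-e_j^{-D'}\big)\ge c_1D'>0,
$$

which proves the first assertion.

For (9) with zero objective, $\psi(u)=\mu(u^2+\varphi(u))$. Since $\varphi$ is semialgebraic, Lemma 3 gives $\varphi'(u)\sim2c_2u^{N-1}$ with $c_2>0$. If $u_j>0$ is small, the convex function $\psi(u)-2\mu u_ju$ has negative derivative just to the right of $0$ and positive derivative at $u_j$. Hence $0<u_{j+1}<u_j$, and

$$
u_j=u_{j+1}+\tfrac12\varphi'(u_{j+1}).
$$

It follows that $u_j\to0$ and that $u_{j+1}^{2-N}-u_j^{2-N}\to c_2(N-2)$. Summing proves the second assertion. $\square$

The case of zero objective is the feasibility problem used in [1] to initialize the method. Lifting all $n$ variables does not remove the slow behavior. By inequality (21) of [1], each step then reduces the residual by at least $\|x^{j+1}-x^j\|^2$. Lemma 3 supplies a starting point with $x_1=2\varepsilon$ and residual $O(\varepsilon^N)$. By the Cauchy–Schwarz inequality, coming within $\varepsilon$ of $\mathcal F$ from this point takes at least a constant times $\varepsilon^{2-N}$ steps.

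## 3. Examples

The effect is already visible at the problem sizes tested in [1]. The figures below are proved bounds; no solver was run.

**Example 1.** For $r=3$,

$$
X=\begin{pmatrix}z_0&0&0\\z_3&z_3&0\\z_5&z_1&z_5\\0&z_4&z_4\\0&0&z_2\end{pmatrix},\qquad
Z=\begin{pmatrix}z_1&z_4&z_6\\z_4&z_2&z_5\\z_6&z_5&z_3\end{pmatrix}.
$$

The equation $Z=X^TX$ reads

$$
\begin{aligned}
z_1&=z_0^2+z_3^2+z_5^2,& z_2&=z_1^2+z_3^2+z_4^2,& z_3&=z_2^2+z_4^2+z_5^2,\\
z_4&=z_3^2+z_1z_5,& z_5&=z_4^2+z_1z_5,& z_6&=z_5^2.
\end{aligned}
$$

Its small solution satisfies $z_s\sim z_0^{2^s}$, so $z_6\sim z_0^{64}$.

**Example 2.** Minimize $-x_1$ subject to (9). The bounds in Lemmas 2 and 3 allow $\kappa=1$. We solve (11) with $\varepsilon=0$ and $t=1/(36r)$.

If $\|Z\|\le t$, then $\|X\|^2\le t^2+2\|Z\|^2\le3t^2$. The map $Z\mapsto X^TX$ therefore sends this ball into itself and has a fixed point by Brouwer's theorem. With this $X$, inequality (8) shows that $W\mapsto XH$ sends the ball $\|W\|\le2t$ into itself, so it also has a fixed point. There $H\succ0$, and with $S=XHX^T$ we have

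$$
\operatorname{tr}S+\operatorname{tr}Z\le3t^2(2+6t)\le\rho^2.
$$

Taking $\eta=x_1$ and $\delta=z_k/3$ gives a point of $\Omega_c$ with $x_1=t(1+H_{11})>t$. By Lemma 1, $\delta\le(1.1t)^N\le(32r)^{-N}$. Consequently,

$$
\operatorname{dist}(x,\mathcal F)>\frac1{36r},\qquad v^*-v(\mu)\ge\frac1{36r}-\frac{\mu}{(32r)^N}.
$$

**Table 2.** The instances of Example 2, all with $d=1$.

| $r$ | $n$ | $m$ | Penalty order | Distance exceeds | Residual is below |
|---|---|---|---|---|---|
| 2 | 17 | 15 | 7 | $1/72$ | $10^{-14}$ |
| 3 | 38 | 21 | 63 | $1/108$ | $10^{-126}$ |
| 4 | 68 | 27 | 1023 | $1/144$ | $10^{-2157}$ |
| 5 | 107 | 33 | 32767 | $1/180$ | $10^{-72224}$ |

For $r=3$, the error in the optimal value exceeds $0.009$ for every $\mu\le10^{120}$.

## 4. Conclusions

Under strict feasibility and boundedness, a small number of quadratic variables does not protect the lifting-penalty method from slow convergence. Its worst-case order is $2^{\Theta(m^2)}$ throughout the range $1\le d\le m^2$. One square also raises the worst-case error bound order from at most $2^{m-1}$ to $2^{\Theta(m^2)}$. A small trace residual alone is therefore a very weak certificate of accuracy.

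These are worst-case results for degenerate instances, and they do not conflict with the good performance on random problems reported in [1]. We have not determined the leading constant in the exponent. For fixed $d\ge1$, our bounds place $m^{-2}\log_2\theta(m,d)$ asymptotically between $1/72$ and $1$.
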